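# One Network for All Cluster Sizes in Decentralized Training: The Critical Dimension Is Four

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized training, communication brings a client both useful signal and other clients' noise. A recent feature learning analysis measures this balance by a ratio $S_k(T)^2/Q_k(T)$. The ratio depends on client placement and cannot exceed $\chi_k$, the number of clients sharing client $k$'s signal. We ask whether one network can be nearly best for many placements at once. Suppose that $K$ clients form blocks of equal signal along a known cyclic order, with unknown boundaries and sizes. We show that gossip with the fourth root of the ring Laplacian, stopped at one common time, brings every client within a factor $\frac12\ln K+O(1)$ of $\chi_k$. This is optimal, including the constant $\frac12$. A four-dimensional torus attains $O(\ln K)$ with degree eight. Conversely, every mixing matrix with a polylogarithmic factor has the eigenvalue growth of a four-dimensional lattice, up to polylogarithms. The ring and the complete graph both lose a factor of order $\sqrt K$. For two-layer ReLU CNNs, we obtain matching test-error bounds that remain valid after the training data are fitted.

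## 1 Introduction

A communication graph is usually judged by how quickly it averages (Xiao & Boyd, 2004). When each client is tested on its own distribution, fast averaging can be harmful. A client benefits from peers that share its features and receives only noise from the rest.

Anonymous (2026) makes this precise for decentralized gradient descent (DGD) on two-layer CNNs. That paper bounds early test error through a signal exposure $S_k(T)$ and a noise accumulation $Q_k(T)$, and its experiments favor placing similar clients in contiguous blocks. The ratio $S_k(T)^2/Q_k(T)$ starts at $1$ and tends to $\chi_k^2/K$. A network built with knowledge of the blocks would reach $\chi_k$.

Block boundaries, however, are rarely known, and different block sizes make conflicting demands. A singleton needs isolation, while a large block needs extensive mixing. This leads to our question:

*Can one network, with one stopping time, serve blocks of all sizes, and what must such a network look like?*

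We define the *price* of a network as the largest factor by which a client's ratio falls short of $\chi_k$, over all block placements. Our contributions are the following.

1. **An optimal network.** The smallest possible price is $\frac12\ln K+O(1)$. It is attained by the fourth root of the ring Laplacian, and up to a constant factor by a graph of degree eight. At every horizon $T\le\sqrt K$, both networks are within $O(\ln 2T)$ of the best network designed for the actual placement and horizon.

2. **Necessity of dimension four.** A small price forces $1-\lambda_i\approx\sqrt i/T$, which is Weyl's law in dimension four. No symmetry of the graph is assumed. For a family interpolating between the ring and the complete graph, we determine the price in every dimension. It is polynomial in $K$ except in dimension four.

3. **Test error after fitting.** Let $\theta$ be the statistical signal-to-noise factor of one client. At a fitted iterate, Anonymous (2026) needs $\theta\chi_k^2/K\gtrsim1$ to certify small error, and proves constant error when $\theta\chi_k\ll1$. On our networks, $\theta\chi_k\gg\ln K$ suffices. No mixing matrix chosen without knowledge of the blocks improves this order.

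## 2 Related Work

**Topology in decentralized learning.** Berthier et al. (2020) use spectral dimension to analyze gossip. Vogels et al. (2023) relate it to an effective number of neighbors, a close relative of $T^2/Q_k(T)$, and Takezawa et al. (2026) refine the dependence of convergence rates on topology. These works concern averaging or a shared objective, where greater connectivity helps. In our problem, too high a dimension is also costly.

**Heterogeneity and personalization.** Graphs can be learned from client data (Zantedeschi et al., 2020; Le Bars et al., 2023). Xu et al. (2026) obtain personalization when the data respect the symmetries of the graph, and Palmieri et al. (2026) study how mixing dilutes localized information. We fix the graph before the blocks are known and compete with a designer who knows them.

**Feature learning.** The signal–noise decomposition is due to Cao et al. (2022). Kou et al. (2023) treat ReLU through persistence of activations, and Huang et al. (2024) treat federated averaging. We use these ideas. The model, the quantities $S_k$ and $Q_k$, and the two test-error arguments in Appendix B.3 come from Anonymous (2026), the closest earlier work.

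**Random walks and critical exponents.** The quantity $Q_k(T)$ is the expected number of intersections of two independent random walks (Peres et al., 2017). Its logarithmic growth in dimension four is classical (Lawler, 1991). So is the role of the sequence $v^{-1/2}$ in separating $\ell_2$ from weak $\ell_2$. Power-law gossip appears in Kempe et al. (2004), and our conclusion resembles Kleinberg's (2000) theorem that exactly one power law makes a small world navigable. The objective and the exponent here are different.

## 3 Preliminaries

**Notation.** Clients are indexed by $\mathbb Z_K$, with $K\ge8$ and cyclic distance $|k-q|$. An *arc* is a nonempty set of consecutive clients, possibly all of them. We write $A(k,\mathcal I)=\sum_{q\in\mathcal I}A_{kq}$ and $J=\mathbf 1\mathbf 1^\top/K$. Inequalities between vectors or matrices are entrywise. The constants $c,C>0$ are universal and may change between lines, and $\Phi$ is the standard normal distribution function.

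**Data and model.** A *placement* gives each client a signal $\boldsymbol\mu_k\in\mathbb R^d$ of norm $\mu$, with any two signals equal or orthogonal. Put $\mathcal C_k=\{q:\boldsymbol\mu_q=\boldsymbol\mu_k\}$ and $\chi_k=|\mathcal C_k|$. In a *block placement*, every $\mathcal C_k$ is an arc. This covers every partition into groups of a known hierarchy, by listing its leaves in order. The order places no restriction on who may communicate.

Client $k$ holds $\bar n$ independent samples, and $n=K\bar n$. A sample has a uniform label $y\in\{\pm1\}$ and two patches $(y\boldsymbol\mu_k,\boldsymbol\xi)$. The noise $\boldsymbol\xi\sim\mathcal N(0,\sigma_p^2H)$ is independent of $y$, where $H$ is an orthogonal projector of rank at least $d/2$ that annihilates all signals. With $\sigma$ the ReLU, the model is
$$f(W,\mathbf x)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\big[\sigma(\langle\mathbf w_{j,r},\mathbf x^{(1)}\rangle)+\sigma(\langle\mathbf w_{j,r},\mathbf x^{(2)}\rangle)\big].$$
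All clients start from the same filters, drawn independently from $\mathcal N(0,\sigma_0^2I)$.

**Communication and updates.** A *mixing matrix* $M$ is nonnegative, symmetric, doubly stochastic and positive semidefinite. It is *transitive* if its symmetries can map any client to any other. DGD performs
$$W_k^{t+1}=\sum_lM_{kl}W_l^t-\eta\nabla L_k(W_k^t),$$
where $L_k$ averages $\ell(yf)=\ln(1+e^{-yf})$ over client $k$'s samples. The training loss is $L_{\mathcal S}^t=K^{-1}\sum_kL_k(W_k^t)$. The test error $\mathcal R_k^t$ is the probability that $yf(W_k^t,\mathbf x)\le0$ on a fresh sample of client $k$.

**The price of a network.** Let $A_T=\sum_{t<T}M^t$. For any matrix $A$ with nonzero rows, define
$$S_k(A)=A(k,\mathcal C_k),\qquad Q_k(A)=\sum_qA_{kq}^2,\qquad \mathcal G_k(A)=\frac{S_k(A)^2}{Q_k(A)}.$$
The choice $A=A_T$ gives the quantities of Anonymous (2026). Cauchy–Schwarz, together with $S_k(A_T)\le T$ and $Q_k(A_T)\ge1$, gives
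$$\mathcal G_k(A_T)\le\min\{\chi_k,T^2\}.\tag{1}$$
Averaging exactly within each class attains half of this ceiling, since then $S_k=T$ and $Q_k=1+(T^2-1)/\chi_k$.

**Definition 3.1 (Price).**
$$\Lambda(A)=\max_{\text{block placements}}\ \max_k\frac{\chi_k}{\mathcal G_k(A)}=\max_k\ \max_{\text{arcs }\mathcal I\ni k}\frac{|\mathcal I|\,Q_k(A)}{A(k,\mathcal I)^2}.$$

## 4 Main Results

Statements about the price are deterministic. Statements about the CNN use the parameters
$$h=\frac{\eta\sigma_p^2d}{\bar nm},\qquad\theta=\frac{\bar n\mu^4}{\sigma_p^4d}$$
and the following conditions.

**Assumption 4.1.** *Fix $\delta\in(0,1)$ and a horizon $T_{\max}$. Put $L=\ln(2mn/\delta)$ and $\zeta=\ln(e+2hT_{\max})$. For sufficiently large $C$ and small $c$:*

- *$d\ge C\max\{n^2\zeta^2L,\ n\zeta\mu^2/\sigma_p^2\}$ and $\bar n,m\ge CL$;*
- *$0<h\le\min_kM_{kk}$;*
- *$0<\sigma_0\le c(\eta/m)\min\{\mu/\sqrt L,\ \sigma_p/\sqrt{\bar n}\}$.*

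For any prescribed $\theta$, the dimension conditions hold once $d$ is large. The last condition is the small-initialization regime of the early-time theorem in Anonymous (2026). The fitting theorem there uses a larger initialization.

### 4.1 From test error to a graph ratio

Ruling out a network requires lower bounds on test error, including at late times. To account for the decay of the logistic gradient, define
$$Z_0=0,\qquad Z_{t+1}=MZ_t+h\,\mathrm{diag}\big(e^{-[Z_t]_{qq}}\big)_{q\in\mathbb Z_K}.$$
This matrix depends on neither the data nor the placement.

**Lemma 4.2 (Reduction).** *Fix a placement. Under Assumption 4.1, with probability at least $1-\delta$, for all $k$ and $1\le t\le T_{\max}$,*
$$\tfrac12\Phi\big(-C\sqrt{\theta\mathcal G_k(Z_t)}\big)\le\mathcal R_k^t\le2\exp\big(-c\theta\mathcal G_k(Z_t)\big).\tag{2}$$
*If $ht\le1$, then $e^{-1}hA_t\le Z_t\le hA_t$. If $M$ is transitive and $2T\le t\le3T$, then*
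$$\mathcal G_k(A_T)/144\le\mathcal G_k(Z_t)\le144\,\mathcal G_k(A_{4T}).\tag{3}$$

The proof is in Appendix B. By (2), the price measures the factor lost in the test-error exponent.

### 4.2 The optimal price

**Theorem 4.3 (A logarithm is unavoidable).** *Every real matrix $A$ with nonzero rows satisfies*
$$\Lambda(A)\ge\tfrac12\ln(K/4).$$
*If $K$ is a power of two, there is also a placement into equal blocks in which at least 90% of the clients have $\mathcal G_k(A)\le60\chi_k/\log_2K$.*

Because $A$ is arbitrary, this includes the propagation matrices of periodic local updates, directed or time-varying graphs, and step-size schedules.

To serve a block of size $v$, a row of $A$ needs mass of order $\sqrt v$ on that block. Serving all sizes suggests entries $A_{kq}\approx|k-q|^{-1/2}$. In dimension $D>2$, the Green function at the $v$-th nearest vertex has order $v^{2/D-1}$, and the two exponents agree at $D=4$. This motivates two transitive networks, each with a mixing rate $0<\tau\le1/4$.

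- **Root ring.** Take $M=I-\tau\Delta^{1/4}$, where $\Delta=2I-\mathrm{Adj}(C_K)$ is the ring Laplacian.
- **Hilbert torus.** Let $K=N^4$, with $N\ge4$ a power of two. Place the clients on $\mathbb Z_N^4$ along a Hilbert curve, as specified in Appendix A.2. Each client gives weight $\tau/4$ to each of its eight neighbors and keeps the rest.

Set $T_\star=2\lceil5\sqrt K/\tau\rceil$. For an arbitrary placement, define
$$\chi_k^\star=\max_{\text{arcs }\mathcal I\ni k}\frac{|\mathcal I\cap\mathcal C_k|^2}{|\mathcal I|}.$$
This is the ratio obtained by pooling the best arc for client $k$. It equals $\chi_k$ for block placements. It is always at least $\max\{1,\chi_k^2/K\}$, the better of local and fully mixed training.

**Theorem 4.4 (Optimal networks).**

*(a) The root ring satisfies $\Lambda(A_{T_\star})\le\frac12\ln K+C$.*

*(b) On either network, for every placement and client, $\mathcal G_k(A_{T_\star})\ge c\chi_k^\star/\ln K$.*

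*(c) On either network with $\tau=1/4$, for every block placement, client and $1\le T\le T_\star$,*
$$\mathcal G_k(A_T)\ge\frac{c\min\{\chi_k,T^2\}}{\ln(2T)}.$$

Theorems 4.3 and 4.4(a) determine the optimal price up to an additive constant. Comparing (c) with (1) shows that knowing the placement and the horizon is worth at most a factor $O(\ln 2T)$. The proofs are in Appendices A.1 and A.2.

### 4.3 Necessity of dimension four

On a $D$-dimensional torus, the $i$-th smallest Laplacian eigenvalue grows like $i^{2/D}$. The next theorem derives the exponent $1/2$ from a small price alone.

**Theorem 4.5 (Spectral rigidity).** *Let $M$ be any mixing matrix, with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_K$, and suppose $\Lambda(A_T)\le\Lambda<\infty$. Then*
$$\frac{\sqrt i}{2\Lambda^{1/2}}\le T(1-\lambda_i)\le9\Lambda^{3/2}\sqrt i\qquad\text{for }4\Lambda\le i\le\frac K{9\Lambda^2}.$$
*Moreover, $T\ge\sqrt{K/\Lambda}$ and $1-\lambda_2\le13\Lambda^2/\sqrt K$.*

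In particular, a spectral gap polynomially larger than $K^{-1/2}$ forces a polynomial price, however the clients are assigned to vertices. This excludes expanders and hypercubes.

We next compute the cost of other dimensions. For real $D\ge1$, let $M_D=I-\frac14\Delta^{1/D}$, and let $M_\infty=I-\frac14(I-J)$. The matrix $M_D$ has spectral dimension $D$. The endpoints are the lazy ring and a lazy complete graph.

**Proposition 4.6 (The price in every dimension).** *For $M_D$, up to factors depending only on $D$,*
$$\min_{T\ge1}\Lambda(A_T)\asymp\begin{cases}K^{1/2},&1\le D<2,\\ K^{1/2}/\ln K,&D=2,\\ K^{1-D/4},&2<D<4,\\ \ln K,&D=4,\\ K^{(D-4)/(2D-4)},&4<D<\infty,\\ K^{1/2},&D=\infty.\end{cases}$$

**The two ways to fail.** Below dimension four, a singleton is swamped by its neighbors' noise before a large block has mixed. Above dimension four, blocks of intermediate size suffer, because their signal escapes into the rest of the network. For example, $M=J$ gives
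$$\mathcal G_k(A_T)=\frac{(1+(T-1)\chi_k/K)^2}{1+(T^2-1)/K}\le1+\frac{\chi_k^2}K.$$
A block of $\sqrt K$ clients is then never worth more than two clients. On the root ring at time $T_\star$, it is worth at least $c\sqrt K/\ln K$.

By Lemma 4.2, these obstructions also apply to the actual error exponent. They do so for every mixing matrix when $ht\le1$, and at all times for transitive matrices. The proofs are in Appendices A.3 and A.4.

### 4.4 Test error after fitting

Lowering $\tau$ lets clients fit their samples while preserving the guarantee of Theorem 4.4(b).

**Theorem 4.7 (Optimal risk at a fitted iterate).** *Suppose Assumption 4.1 holds.*

- ***Achievability.*** *Let $\epsilon\in(0,1)$ and $h\le1/2$. Use either network with $\tau=c_0h\epsilon/\ln(2/\epsilon)$, where $c_0$ is a small universal constant, and let $T_{\max}=3T_\star$. For every placement, with probability at least $1-\delta$, some $t_*\in[2T_\star,3T_\star)$ satisfies*
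$$L_{\mathcal S}^{t_*}\le\epsilon,\qquad\mathcal R_k^{t_*}\le2\exp\Big(-\frac{c\,\theta\chi_k^\star}{\ln K}\Big)\quad\text{for all }k.$$
*The risk bound holds throughout this interval.*

- ***Converse.*** *For every mixing matrix, step size and $1\le t\le T_{\max}$, there are a block placement and a client, depending only on $(M,h,t)$, such that with probability at least $1-\delta$,*
$$\mathcal R_k^t\ge\tfrac12\Phi\Big(-C\sqrt{\theta\chi_k/\ln K}\Big).$$
*If $K$ is a power of two, the blocks can be taken equal and the bound holds for 90% of the clients.*

Thus $\theta\chi_k\asymp\ln K$ is the threshold for DGD when the blocks are unknown. The number of iterations is $O\big(\sqrt K\ln(2/\epsilon)/(h\epsilon)\big)$, whereas the general fitting bound of Anonymous (2026) is $\widetilde O\big(K^2/(h\epsilon)\big)$. The proof is in Appendix B.4.

## 5 Conclusion

One network can serve all block sizes at a logarithmic price. The logarithm is necessary, and any fixed mixing matrix that comes close has a four-dimensional spectrum. The constant $\frac12$ concerns the graph ratio, while the test-error exponents are determined up to universal factors. Our lower bounds assume that the network and a common stopping time are fixed in advance, so they do not cover learned graphs or client-specific validation. The results describe large $K$, and we have not tested them experimentally.

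## A Proofs for the Graph Quantities

Throughout, $b_x=\sqrt{x+1}-\sqrt x$ for integers $x\ge0$. This sequence decreases, and $\sum_{x<v}b_x=\sqrt v$. For $\lambda\in[0,1]$, the inequality $\lambda^T\le1/(1+T(1-\lambda))$ gives
$$\frac T{1+T(1-\lambda)}\le\sum_{t<T}\lambda^t\le\min\Big\{T,\frac1{1-\lambda}\Big\}.\tag{4}$$

### A.1 Proof of Theorem 4.3

Assume $\Lambda(A)<\infty$ and fix $k$. Let $a_x=|A_{k,k+x}|$, rescaled so that $\|a\|^2=\Lambda(A)$. Put $R=\lfloor(K-1)/2\rfloor$. Applying Definition 3.1 to arcs with endpoint $k$ gives
$$\sum_{x=0}^{v-1}a_{\pm x}\ge\sqrt v=\sum_{x=0}^{v-1}b_x\qquad(1\le v\le R+1).$$
Since $b$ decreases, summation by parts yields $\sum_{x=0}^Ra_{\pm x}b_x\ge B$, where $B=\sum_{x=0}^Rb_x^2$.

Add these two inequalities. The left side pairs $a$ with a vector that equals $2$ at the origin and $b_x$ at $\pm x$. That vector has squared norm $2B+2$, so Cauchy–Schwarz gives
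$$\Lambda(A)\ge\frac{4B^2}{2B+2}\ge2(B-1)\ge\frac12\sum_{x=1}^R\frac1{x+1}\ge\frac12\ln\frac K4.$$

Now let $K=2^p$. For $0\le j\le p$, consider the placement into aligned blocks of size $2^j$. The blocks containing $k$ are nested, so their normalized indicators satisfy $\langle u_i,u_j\rangle=2^{-|i-j|/2}$. This Gram matrix has row sums below $6$, and hence operator norm below $6$. Therefore
$$\sum_{j=0}^p\frac{\mathcal G_k^{(j)}(A)}{2^j}=\sum_{j=0}^p\frac{\langle A_{k\cdot},u_j\rangle^2}{\|A_{k\cdot}\|^2}\le6.$$
For some $j$, the client average of $\mathcal G_k^{(j)}(A)/2^j$ is at most $6/p$. Markov's inequality finishes the proof. ∎

### A.2 Proof of Theorem 4.4

**The root ring is a mixing matrix.** For $0<p\le1$, the binomial series reads $(1-x)^p=1-\sum_{r\ge1}c_rx^r$, with $c_r\ge0$ and $\sum_r c_r=1$. If $P$ is the simple random walk on the ring, then
$$I-\tau\Delta^p=(1-2^p\tau)I+2^p\tau\sum_{r\ge1}c_rP^r.$$
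This matrix is nonnegative, symmetric and stochastic, and its eigenvalues lie in $[0,1]$. The same formula defines a walk on $\mathbb Z$ that reduces to it modulo $K$. We put $x_{kq}=|k-q|$.

**Placement on the torus.** The Hilbert curve enumerates $\{0,\dots,N-1\}^4$ so that consecutive points are adjacent and each aligned run of $16^j$ indices fills a cube of side $2^j$ (Alber & Niedermeier, 2000). Two indices at distance at most $16^j$ lie in the same run or in consecutive runs. Thus indices $i,i'$ are mapped to points at sup-distance at most $4|i-i'|^{1/4}$.

Give client $k$ the index $2k$ if $0\le k<K/2$, and $2(K-k)-1$ if $K/2\le k<K$. Cyclic neighbors then have indices differing by at most two. Hence the displacement $x_{kq}\in\mathbb Z^4$ between two clients satisfies $\|x_{kq}\|\le C|k-q|^{1/4}$.

**Fourier representation.** Each network is the periodization of a lattice walk with characteristic function $1-\tau\varphi\in[0,1]$, where
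$$\varphi(\omega)=|2\sin(\omega/2)|^{1/2}\qquad\text{or}\qquad\varphi(\omega)=\sum_{i=1}^4\sin^2(\omega_i/2).$$
Write $d\omega$ for normalized Lebesgue measure on $[-\pi,\pi]$ or $[-\pi,\pi]^4$, and let $g(x)=\int\cos\langle\omega,x\rangle\,\varphi(\omega)^{-1}d\omega$.

**Lemma A.1.** *On either network:*

*(i) $g(x_{kq})\ge c(1+|k-q|)^{-1/2}$. On the root ring, $g(x)\ge\sqrt{2/\pi}\,b_x$.*

*(ii) $[A_T]_{kq}\ge g(x_{kq})/\tau-12/(\tau^2T)$ for all $T\ge1$, and $[A_{T_\star}]_{kq}\ge g(x_{kq})/\tau$.*

*(iii) $Q_k(A_T)\le C\tau^{-2}\ln(8\tau T)$ for $1/(4\tau)\le T\le T_\star$.*

*Proof.* (i) For the root ring, $g$ is the autocovariance of fractionally differenced noise with parameter $1/4$. Hosking (1981, Theorem 1) and the reflection formula give
$$g(x)=\frac{(-1)^x\,\Gamma(1/2)}{\Gamma(3/4+x)\Gamma(3/4-x)}=\frac{\Gamma(x+1/4)}{\sqrt{2\pi}\,\Gamma(x+3/4)}.$$
Log-convexity gives $\Gamma(y+1/2)\le\sqrt y\,\Gamma(y)$. Also $(\sqrt{x+1}+\sqrt x)^2\ge4x+1$. Hence $g(x)\ge(2\pi(x+1/4))^{-1/2}\ge\sqrt{2/\pi}\,b_x$.

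For the torus, $2g$ is the Green function of simple random walk on $\mathbb Z^4$. It is positive and asymptotic to a constant multiple of $\|x\|^{-2}$ (Lawler & Limic, 2010, Theorem 4.3.1). The bound on $\|x_{kq}\|$ proves the claim.

(ii) Let $\Omega$ be the set of $K-1$ nonzero frequencies of the finite network. For all $y>0$,
$$\int\mathbf 1\{\varphi\le y\}\,d\omega\le6y^2,\qquad\frac1K\#\{\omega\in\Omega:\varphi(\omega)\le y\}\le6y^2.\tag{5}$$
On the ring, this holds because $\varphi\le y$ forces $|\omega|\le\pi y^2/2$. On the torus, it forces $\|\omega\|_\infty\le\pi\sqrt y$. The count there is zero unless $N\sqrt y\ge2$, in which case it is at most $(N\sqrt y+1)^4\le6Ky^2$.

By (5), for any nonincreasing $F\ge0$, both $\int F(\varphi)\,d\omega$ and $K^{-1}\sum_\Omega F(\varphi)$ are at most $\int_0^\infty12yF(y)\,dy$.

Let $\tilde p_t$ be the transition function of the lattice walk. Periodization gives $[M^t]_{kq}\ge\tilde p_t(x_{kq})$. Fourier inversion gives $\sum_{t\ge0}\tilde p_t=g/\tau$ and
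$$\sum_{t\ge T}\tilde p_t(x)\le\int\frac{e^{-\tau T\varphi}}{\tau\varphi}\,d\omega\le\frac{12}{\tau^2T}.$$
This proves the first inequality.

Now put $U=T_\star/2\ge5\sqrt K/\tau$. For $t\ge U$,
$$\big|K[M^t]_{kq}-1\big|\le\sum_\Omega e^{-\tau t\varphi}\le\frac{12K}{(\tau t)^2}\le\frac12.$$
The times $U\le t<2U$ therefore contribute at least $U/(2K)\ge12/(\tau^2U)$. This cancels the error term in the first inequality at $T=U$.

(iii) By (5), the $i$-th smallest value of $\varphi^2$ on $\Omega$ is at least $i/(6K)$. Parseval's identity and (4) give
$$Q_k(A_T)\le\frac{T^2}K+\frac1K\sum_\Omega\min\{T^2,(\tau\varphi)^{-2}\}\le\frac{T^2}K+\int_0^1\min\Big\{T^2,\frac6{\tau^2y}\Big\}dy.\tag{6}$$
Split the integral at $y=(4\tau T)^{-2}$ and use $T^2/K\le C\tau^{-2}$. ∎

*Proof of Theorem 4.4.* (a) An arc of size $v$ containing $k$ can be listed as $q_0,\dots,q_{v-1}$ with $|k-q_i|\le i$. Lemma A.1 therefore gives $A_{T_\star}(k,\mathcal I)^2\ge2v/(\pi\tau^2)$. By convexity of $1/\sin$ on $(0,\pi)$,
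$$\frac1K\sum_{j=1}^{K-1}\frac1{2\sin(\pi j/K)}\le\int_{1/(2K)}^{1-1/(2K)}\frac{du}{2\sin\pi u}=\frac1\pi\ln\cot\frac\pi{4K}\le\frac1\pi\ln\frac{4K}\pi.$$
The first inequality in (6) now gives $\tau^2Q_k\le\pi^{-1}\ln K+C$. Thus $\Lambda(A_{T_\star})\le\frac\pi2\tau^2Q_k\le\frac12\ln K+C$.

(b) If $k,q\in\mathcal I$, then $1+|k-q|\le|\mathcal I|$. Hence $S_k\ge c\tau^{-1}|\mathcal I\cap\mathcal C_k|/\sqrt{|\mathcal I|}$, while $Q_k\le C\tau^{-2}\ln K$.

(c) Let $v=\lfloor\min\{\chi_k,c_1T^2\}\rfloor$ for a small constant $c_1$. If $v\ge1$, choose an arc of size $v$ inside $\mathcal C_k$ that contains $k$. On this arc,
$$[A_T]_{kq}\ge cv^{-1/2}-192/T\ge\tfrac c2v^{-1/2}.$$
It follows that $S_k^2\ge c\min\{\chi_k,T^2\}$. If $v=0$, the same bound follows from $S_k\ge1$. Lemma A.1(iii) completes the proof. ∎

### A.3 Proof of Theorem 4.5

Let $\alpha_i=\sum_{t<T}\lambda_i^t$ be the eigenvalues of $A_T$, and put $\Sigma_r=\alpha_1+\dots+\alpha_r$. Each row of $A_T$ sums to $T$ and has diagonal entry at least one. Taking the whole ring in Definition 3.1 therefore gives
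$$\max\{1,T^2/K\}\le Q_k\le\Lambda T^2/K.$$
Hence $\Lambda\ge1$, $T\ge\sqrt{K/\Lambda}$, and $\sum_i\alpha_i^2=\sum_kQ_k\le\Lambda T^2$. It follows that
$$\alpha_i\le T\sqrt{\Lambda/i},\qquad\Sigma_i\le T\sqrt{\Lambda i}.\tag{7}$$
By (4), $1+T(1-\lambda_i)\ge\sqrt{i/\Lambda}$. This gives the lower bound of the theorem when $i\ge4\Lambda$.

For the upper bound, partition the ring into $r\le K$ arcs of size at most $2K/r$, and let $\mathcal I_k$ be the arc containing $k$. The normalized indicators of these arcs are orthonormal. Ky Fan's maximum principle and Definition 3.1 give
$$\Sigma_r\ge\sum_k\frac{A_T(k,\mathcal I_k)}{|\mathcal I_k|}\ge\sum_k\sqrt{\frac{Q_k}{\Lambda|\mathcal I_k|}}\ge T\sqrt{\frac r{2\Lambda}}.$$
For any $1\le i\le K/(9\Lambda^2)$, take $r=\lceil8\Lambda^2i\rceil\le9\Lambda^2i$. Then $\Sigma_r\ge2T\sqrt{\Lambda i}$, and (7) yields
$$9\Lambda^2i\,\alpha_i\ge\Sigma_r-\Sigma_i\ge T\sqrt{\Lambda i}.$$
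Since $(1-\lambda_i)\alpha_i\le1$, we obtain $T(1-\lambda_i)\le9\Lambda^{3/2}\sqrt i$.

If $K\ge18\Lambda^2$, take $i=2$ and use $T\ge\sqrt{K/\Lambda}$ to get the gap bound. Otherwise $13\Lambda^2/\sqrt K>1$, and that bound is trivial. ∎

### A.4 Proof of Proposition 4.6

The case $D=4$ follows from Theorems 4.3 and 4.4. For the other cases, put $s=2/D$. Constants in this proof may depend on $D$.

**Step 1: a spectral formula for the price.** The eigenvalue $\alpha(j)$ of $A_T$ at frequency $j$ is nonincreasing in $|j|\le K/2$. We have $\alpha(0)=T$, and (4) gives $\alpha(j)\asymp\min\{T,(K/|j|)^s\}$ for $j\ne0$. For an arc of size $v$, define
$$E(v)=\frac{\mathbf 1_{\mathcal I}^\top A_T\mathbf 1_{\mathcal I}}v=\sum_j\alpha(j)\frac{\sin^2(\pi jv/K)}{Kv\sin^2(\pi j/K)}.$$
The Fejér weights in this sum total one. They are at most $v/K$, and at least $4v/(\pi^2K)$ when $|j|\le K/(2v)$. By monotonicity of $\alpha$, it follows that $E(v)\asymp(v/K)\sum_{|j|\le K/(2v)}\alpha(j)$. Comparing sums with integrals gives
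$$E(v)\asymp\frac{vT}K+v\int_0^{1/v}\min\{T,y^{-s}\}\,dy,\qquad Q_k\asymp\frac{T^2}K+\int_0^1\min\{T,y^{-s}\}^2dy.$$

Averaging over $k\in\mathcal I$ shows that $\min_{k\in\mathcal I}A_T(k,\mathcal I)\le E(v)$. Conversely, $\mathcal I$ contains an arc of size $v'=\lceil v/2\rceil$ with endpoint $k$. Writing $a(x)=[A_T]_{k,k+x}=a(-x)\ge0$, we get
$$A_T(k,\mathcal I)\ge\frac12\sum_{|x|<v'}\Big(1-\frac{|x|}{v'}\Big)a(x)=\frac{E(v')}2\asymp E(v).$$
Therefore $\Lambda(A_T)\asymp\max_{1\le v\le K}vQ_k/E(v)^2$.

**Step 2: $D>4$.** Here $0\le s<1/2$ and $Q_k\asymp1+T^2/K$. For every $T$,
$$E(v)/\sqrt{Q_k}\le C\big(v/\sqrt K+v^s\big).$$
At $T=\lceil\sqrt K\rceil$, the reverse bound holds for all $v$. The optimal price is thus of order
$$\max_v\min\{K/v,\ v^{1-2s}\}\asymp K^{(1-2s)/(2-2s)}.$$

**Step 3: $D<4$.** The ratio $E(v)/T$ is nonincreasing in $T$. Also $Q_k/T^2\ge1/K$ for all $T$, and this is sharp up to constants at $T=\lceil K^s\rceil$. Later times can therefore improve the price by at most a constant factor. We may assume that $V=T^{1/s}\le4K$.

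In this range $Q_k\asymp T^2/V$. For $v\ge V$, we have $E(v)\asymp T$. For $v\le V$, we have $E(v)\asymp T\psi(v/V)$, where $\psi(y)$ equals $y^s$, $y\ln(e/y)$ or $y$ according as $s<1$, $s=1$ or $s>1$. Up to constants, the maximum over $v$ is attained at $v=K$ or $v=1$. In the three cases, respectively,
$$\Lambda(A_T)\asymp\max\Big\{\frac KV,\ V^{2s-1}\Big\},\qquad\max\Big\{\frac KV,\ \frac V{\ln^2(eV)}\Big\},\qquad\max\Big\{\frac KV,\ V\Big\}.$$
These are minimized at $V\asymp K^{1/(2s)}$, $V\asymp\sqrt K\ln K$ and $V\asymp\sqrt K$, which gives the stated values. ∎

## B Proofs for Decentralized Gradient Descent

### B.1 Properties of the comparison matrix

Fix $q$, and let $z^t$ be column $q$ of $Z_t$. Then $z^{t+1}=F(z^t)$, where $F(z)=Mz+he^{-z_q}\mathbf e_q$. Because $h\le M_{qq}$, the map $F$ preserves order on nonnegative vectors. Hence $z^t$ is nondecreasing in $t$.

The largest entry of $z^t$ is $z_q^t$. Indeed, by induction, $z_k^{t+1}\le z_q^t\le z_q^{t+1}$ for $k\ne q$. Consequently $z_q^{t+1}\le z_q^t+he^{-z_q^t}$. Using $e^x\le1+2x$ on $[0,1]$, we get $e^{z_q^{t+1}}\le e^{z_q^t}+2h$. Thus
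$$h\le z_q^t\le\zeta\qquad(1\le t\le T_{\max}).$$

Unrolling the recursion gives
$$he^{-z_q^t}[A_t]_{kq}\le z_k^t\le h[A_t]_{kq}.$$
This proves the claim in Lemma 4.2 for $ht\le1$. Positive semidefiniteness gives $[A_t]_{qq}\ge t/K$, so also $z_q^t\ge\min\{1,ht/(eK)\}$. For $t\le T_{\max}$, we conclude that
$$\sum_l[Z_t]_{ql}\le\min\{ht,K\zeta\}\le eK\zeta\min\{1,[Z_t]_{qq}\}.\tag{8}$$

*Proof of (3).* For $a\ge0$ we have $F(z+a\mathbf 1)\le F(z)+a\mathbf 1$. Starting from $z^T\le z_q^T\mathbf 1$, this gives $z^{T+t}\le z^t+z_q^T\mathbf 1$. In particular, $z_q^{3T}\le3z_q^T$.

Let $\vartheta$ be the hitting time of $q$ for the Markov chain $M$ started at $k$. The columns of $Z_t$ and $A_t$ evolve by $M$ away from $q$, so
$$z_k^t=\mathbb E\big[z_q^{t-\vartheta};\,\vartheta<t\big],\qquad[A_t]_{kq}=\mathbb E\big[[A_{t-\vartheta}]_{qq};\,\vartheta<t\big].$$
Put $\beta=z_q^T/[A_T]_{qq}$. For $2T\le t\le3T$, monotonicity in time gives
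$$\beta[A_T]_{kq}\le z_q^T\,\mathbb P(\vartheta<T)\le z_k^t\le3z_q^T\,\mathbb P(\vartheta<3T)\le3\beta[A_{4T}]_{kq}.$$
If $M$ is transitive, $\beta$ does not depend on $q$. Finally, $A_{4T}=A_T(I+M^T+M^{2T}+M^{3T})$ implies $Q_k(A_{4T})\le16Q_k(A_T)$. Together these bounds prove (3). ∎

### B.2 Coefficient dynamics

Index samples by $a=(q,i)$, where $q$ is the client holding the sample, and write $\boldsymbol\mu_a=\boldsymbol\mu_q$. Put $\nu=\bar n\mu^2/(\sigma_p^2d)$. Standard chi-square, Gaussian and binomial tail bounds give an event of probability at least $1-\delta$ on which the following hold (see Anonymous, 2026, Lemmas A.2–A.3).

- **Noise.** We have $\sigma_p^2d/4\le\|\boldsymbol\xi_a\|^2\le2\sigma_p^2d$. For $a\ne a'$, we have $|\langle\boldsymbol\xi_a,\boldsymbol\xi_{a'}\rangle|\le\kappa\|\boldsymbol\xi_{a'}\|^2$ with $\kappa=C\sqrt{L/d}$. By Gershgorin's theorem, the normalized noise vectors have a Gram matrix with spectrum in $[3/4,5/4]$.
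- **Initialization.** Every initial filter has norm at most $C\sigma_0\sqrt d$. Its inner products with signals and training noises are at most $C\sigma_0\mu\sqrt L$ and $C\sigma_0\sigma_p\sqrt{dL}$ in absolute value. By Assumption 4.1, both bounds are below $1/16$.
- **Counts.** Each client has at least $\bar n/3$ samples of each label. For each $(k,j)$, at least $m/8$ filters satisfy $j\langle\mathbf w_{j,r}^0,\boldsymbol\mu_k\rangle>0$. For each $a$, at least $m/8$ filters satisfy $\langle\mathbf w^0_{y_a,r},\boldsymbol\xi_a\rangle>0$. We call the latter *good for $a$*.

We work on this event. Let $u_a^t=-\ell'(y_af(W_q^t,\mathbf x_a))$ and $h_a=\eta\|\boldsymbol\xi_a\|^2/(\bar nm)\in[h/4,2h]$. Define vectors $\Psi_a^t\in\mathbb R^K$ by
$$\Psi_a^0=0,\qquad\Psi_a^{t+1}=M\Psi_a^t+h_au_a^t\mathbf e_q.\tag{9}$$
Unrolling DGD gives
$$\mathbf w_{k,j,r}^t=\mathbf w_{j,r}^0+j\sum_a\frac{\gamma_{k,a,j,r}^t\boldsymbol\mu_a+\rho_{k,a,j,r}^ty_a\boldsymbol\xi_a}{\|\boldsymbol\xi_a\|^2}.\tag{10}$$
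The coefficients $\gamma$ and $\rho$ obey (9) with its last term multiplied by the gates $\sigma'(\langle\mathbf w_{q,j,r}^t,y_a\boldsymbol\mu_q\rangle)$ and $\sigma'(\langle\mathbf w_{q,j,r}^t,\boldsymbol\xi_a\rangle)$, respectively. Each coefficient thus lies in $[0,\Psi_a^t(k)]$. It equals $\Psi_a^t(k)$ if its gate was open at all earlier times.

**Lemma B.1.** *For all $0\le t\le T_{\max}$ and $a=(q,i)$, the filters good for $a$ are active on $\boldsymbol\xi_a$ at client $q$, and*
$$\tfrac1{16}[Z_t]_{kq}\le\Psi_a^t(k)\le8[Z_t]_{kq}\quad\text{for all }k,\tag{11}$$
$$\tfrac18\Psi_a^t(q)-1\le y_af(W_q^t,\mathbf x_a)\le\Psi_a^t(q)+1.\tag{12}$$

*Proof.* Suppose that (11) holds at time $t$ for every sample, and that the good filters were active at all earlier times. This is true at $t=0$.

By (10), $\langle\mathbf w_{q,j,r}^t,\boldsymbol\xi_a\rangle$ differs from $\langle\mathbf w_{j,r}^0,\boldsymbol\xi_a\rangle+jy_a\rho_{q,a,j,r}^t$ by at most
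$$\kappa\sum_{a'}\Psi_{a'}^t(q)\le8e\kappa n\zeta\min\{1,[Z_t]_{qq}\}\le\min\{\tfrac1{16},\Psi_a^t(q)\}.$$
Here we used (8), (11) and the dimension condition. A good filter has $\rho=\Psi_a^t(q)$ and a positive initial term, so it is active at time $t$.

On the noise patch, the branch $j=y_a$ therefore outputs between $\frac18(\Psi_a^t(q)-\frac1{16})$ and $\Psi_a^t(q)+\frac18$. The other branch outputs between $0$ and $\frac18$. For the signal, (10) and (11) give
$$0\le j\langle\mathbf w_{k,j,r}^t-\mathbf w_{j,r}^0,\boldsymbol\mu_k\rangle\le32\nu S_k(Z_t)\le32\nu K\zeta\le\tfrac14.\tag{13}$$
The signal patch thus changes the output by at most $1/2$. This proves (12).

Write $\psi=\Psi_a^t(q)$. From (12),
$$\tfrac h{16}e^{-\psi}\le h_au_a^t\le8he^{-\psi/8}.$$
Since $F$ preserves order,
$$\Psi_a^{t+1}/8\le F(\Psi_a^t/8)\le z^{t+1}\le F(16\Psi_a^t)\le16\Psi_a^{t+1}.$$
This is (11) at time $t+1$. ∎

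### B.3 Proof of the risk bounds in Lemma 4.2

Fix $k$ and $t\ge1$. Put $S=S_k(Z_t)$, $Q=Q_k(Z_t)$ and $\varrho=\sqrt{\bar nQ/(\sigma_p^2d)}$, so that
$$\big(\nu S/(\sigma_p\varrho)\big)^2=\theta\mathcal G_k(Z_t).$$
Both $S$ and $\sqrt Q$ are at least $h$. The initialization condition therefore gives
$$\sigma_0\mu\sqrt L\le c\nu S,\qquad\sigma_0\sqrt d\le c\varrho,\tag{14}$$
where $c$ is the small constant in Assumption 4.1.

**Upper bound.** Fix a test label $y$. Consider a filter with $y\langle\mathbf w_{y,r}^0,\boldsymbol\mu_k\rangle>0$. By (13), it is always active on $y\boldsymbol\mu_k$ at every client in $\mathcal C_k$. So $\gamma=\Psi$ for all samples of label $y$ held by these clients, and its response to $y\boldsymbol\mu_k$ at client $k$ is at least $\nu S/96$.

There are at least $m/8$ such filters, and the opposite branch responds with at most $C\sigma_0\mu\sqrt L$. By (14), the signal margin is at least $c\nu S$.

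The Gram bound, (10), (11) and (14) give $\|H\mathbf w_{k,j,r}^t\|\le C\varrho$. The opposite branch's response to fresh noise is therefore a $C\sigma_p\varrho$-Lipschitz function of a standard Gaussian vector, with mean at most $C\sigma_p\varrho$. An error requires this response to reach the signal margin. With $x=c\sqrt{\theta\mathcal G_k(Z_t)}$, Gaussian concentration gives
$$\mathcal R_k^t\le e^{-(x-1)_+^2/2}\le2e^{-x^2/4}.$$

**Lower bound.** Let $\bar{\mathbf w}=m^{-1}\sum_{j,r}j\,\mathbf w_{k,j,r}^t$. By (13) and (14), $\langle\bar{\mathbf w},\boldsymbol\mu_k\rangle\le C\nu S$.

In the learned part of $\bar{\mathbf w}$, the coefficient of $y_a\boldsymbol\xi_a/\|\boldsymbol\xi_a\|^2$ is
$$m^{-1}\sum_{j,r}\rho_{k,a,j,r}^t\ge\Psi_a^t(k)/8\ge[Z_t]_{kq}/128.$$
The Gram bound and (14) then give $\|H\bar{\mathbf w}\|\ge c\varrho$.

Let $\phi(\mathbf x)$ denote the contribution of one patch to the output. Since $\sigma(x)-\sigma(-x)=x$, we have $\phi(\mathbf x)-\phi(-\mathbf x)=\langle\bar{\mathbf w},\mathbf x\rangle$.

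Suppose all four inputs $(y\boldsymbol\mu_k,\pm\boldsymbol\xi)$, with $y=\pm1$, are classified correctly. Then both $\phi(\boldsymbol\xi)$ and $\phi(-\boldsymbol\xi)$ lie in the interval $(-\phi(\boldsymbol\mu_k),-\phi(-\boldsymbol\mu_k))$. This forces $|\langle\bar{\mathbf w},\boldsymbol\xi\rangle|<\langle\bar{\mathbf w},\boldsymbol\mu_k\rangle$. The four error probabilities sum to $4\mathcal R_k^t$, so
$$4\mathcal R_k^t\ge\mathbb P\big\{|\langle\bar{\mathbf w},\boldsymbol\xi\rangle|\ge C\nu S\big\}\ge2\Phi\big(-C\sqrt{\theta\mathcal G_k(Z_t)}\big).$$
This proves (2). ∎

### B.4 Proof of Theorem 4.7

For the converse, apply Theorem 4.3 to $Z_t$, which does not depend on the placement. Then apply the lower bound in (2) to the resulting placement.

For achievability, write $T=T_\star$. The risk bound on $[2T,3T]$ follows from (2), (3) and Theorem 4.4(b). It remains to find an iterate with small training loss.

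Put $p_s=[M^s]_{qq}$ and $X=h\sum_{s<T}p_s$. Neither depends on $q$, and Lemma A.1 gives $X\ge ch/\tau$. We claim that
$$z_q^T\le2+\ln(1+X).$$
If $z_q^t$ never exceeds $\ln(1+X)$ up to time $T$, there is nothing to prove. At the first time it does, every entry of $z^t$ is at most $1+\ln(1+X)$. Each later injection is at most $h/(1+X)$, so these injections add at most $X/(1+X)$ to $z_q^T$. This proves the claim.

By (9) and (11), every sample satisfies
$$\frac h4\sum_{s<T}p_s\,u_a^{3T-1-s}\le\Psi_a^{3T}(q)\le8z_q^{3T}\le24z_q^T.$$
Averaging over samples, we find one $t_*\in[2T,3T)$ with $n^{-1}\sum_au_a^{t_*}\le96z_q^T/X$.

By (12), all training margins are at least $-1$. For $x\ge-1$, we have $\ell(x)\le e^{-x}\le4|\ell'(x)|$. Therefore
$$L_{\mathcal S}^{t_*}\le\frac{384\,(2+\ln(1+X))}X.$$
The right side decreases in $X$, and $X\ge(c/c_0)\ln(2/\epsilon)/\epsilon$. It is at most $\epsilon$ when $c_0$ is sufficiently small. ∎
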